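# Smoothness Estimation and the Exact Price of Pointwise Adaptation for Densities with Nearly Polynomial Fourier Tails

Claude

*Autonomous unpublished manuscript*

**Abstract:** A probability density $f$ with characteristic function $\phi$ is estimated at a point $x$ from $n$ i.i.d. observations. For $T\ge S$, the tail $\int_{|s|>T}|\phi(s)|ds$ is assumed to lie between $LT^{-r}e^{-w(\ln T)}$ and $LT^{-r}$, where $w\ge1$ is non-decreasing and $w(t)/t$ decreases to zero. One estimator, which uses none of $r,L,S,w$, is shown to have mean square error $O((w(\ln n)/n)^{2r/(2r+1)})$. It keeps the usual adaptive rate $(\ln n/n)^{2r/(2r+1)}$ if only the upper tail bound holds. When $w$ is unbounded, $S$ is large enough and $f(x)\ge 1/S$, the estimator is asymptotically minimax, including the constant, over every non-degenerate compact interval of positive values of $r$. For such $w$ and $S$, the best precision with which $r$ can be estimated is also found with its constant. Finally, every estimator that satisfies a Lepski-type oracle inequality for flat-top kernels is shown to lose the full logarithm, even when $w$ is a large constant.

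**Keywords:** adaptive density estimation; flat-top kernels; smoothness estimation; exact asymptotic constant; self-similarity; moment matching

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are independent observations from a density $f$ with characteristic function $\phi$, and that $f(x)$ is wanted at a given point $x$. If $\int|s|^r|\phi(s)|ds<\infty$, a flat-top kernel estimator with bandwidth of order $n^{-1/(2r+1)}$ has mean square error (MSE) $O(n^{-2r/(2r+1)})$; see [1,2]. This bandwidth depends on $r$, and there are two established ways to proceed when $r$ is unknown.

The first, due to Lepski [3], compares estimators with different bandwidths. It gives the rate $(\ln n/n)^{2r/(2r+1)}$, and the logarithm cannot be avoided over scales of smoothness balls [3,4]. Exact constants for this rate were obtained in [5–7]. Extensions to multivariate and dependent data are in [8,9].

The second way is to estimate $r$. Politis, Tarassenko and Vasiliev [10] do so with a precision $\delta_n$, under a hypothesis that bounds the tail of $\phi$ from below. Their main result, Theorem 3 of [10], bounds the MSE of the resulting plug-in estimator. For non-increasing $\delta_n$, the variance term of that bound is at least of order
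$$n^{-2r/(2r+1)}\exp(c\,\delta_n\ln n). \tag{1}$$
It can therefore improve on Lepski's rate only if $\delta_n\ln n=O(\ln\ln n)$. Related two-sided hypotheses, called self-similarity conditions, are used to build confidence sets [11–14]. They allow the bias to be extrapolated from coarse to fine scales, and they correspond to $\delta_n\ln n=O(1)$.

We show that the exponential in (1) can be replaced by $(1+\delta_n\ln n)^{2r/(2r+1)}$. We also determine the best $\delta_n$ and the best MSE. The classes, defined in Section 2, allow the integrated tail of $|\phi|$ to fall below $LT^{-r}$ by a factor $e^{w(\ln T)}$, where $w$ is non-decreasing and $w(t)/t$ decreases to zero. Suppose that $w$ is unbounded, the tail bounds are imposed from a sufficiently large frequency on, and $f(x)$ is bounded below by a small constant. Then the adaptive minimax root MSE is asymptotically
$$\psi_n(r,f)=\frac{(r+1)L}{2\pi}\left(\frac{16\pi f(x)}{r^2(2r+1)L^2}\cdot\frac{w\big(\frac{\ln n}{2r+2}\big)}{n}\right)^{r/(2r+1)}. \tag{2}$$
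One estimator attains (2) for all $r$, $L$ and $w$. To our knowledge, neither these rates, which fill the range between free adaptation and Lepski's logarithm, nor their constants were known.

Several ingredients are borrowed. Thresholding the sample characteristic function to choose a bandwidth goes back to [15]. Critical values that grow with the logarithm of the ratio to the largest bandwidth come from [5,16]. The lower bounds combine the change of measure of [3,5] with the moment-matching priors of [17,18]. Here these priors show that the tail of $\phi$ reveals the smoothness up to frequency $n^{1/(2r+2)}$ and essentially no further, which explains the argument of $w$ in (2).

Section 3 introduces the kernels, Section 4 treats the estimation of $r$, and Section 5 contains the main result, Theorem 3. The proofs are collected in Section 6, and Section 7 concludes.

## 2. Problem Set-Up and Basic Assumptions

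Write $R_f(\tilde f_n)=E_f(\tilde f_n-f(x))^2$ for the MSE of an estimator of $f(x)$, and put
$$\Delta_f(T)=\int_{|s|>T}|\phi(s)|\,ds .$$
Fix $L>0$, $S\ge1$ and an interval $I=[r_-,r_+]$ with $0<r_-<r_+<\infty$. Let $\mathcal U_r$ be the class of densities satisfying
$$\Delta_f(T)\le LT^{-r},\qquad T\ge S. \tag{3}$$
We use their continuous versions, which are bounded by $(2\pi)^{-1}\int|\phi|\le\bar f:=(2S+L)/(2\pi)$.

Throughout, $w:[0,\infty)\to[1,\infty)$ is non-decreasing, and $w(t)/t$ is non-increasing and tends to zero. Let $\mathcal G_r(w)$ consist of those $f\in\mathcal U_r$ for which also
$$\Delta_f(T)\ge LT^{-r}e^{-w(\ln T)},\qquad T\ge S. \tag{4}$$

**Remark 1.** Condition (3) holds whenever $\int|s|^r|\phi(s)|ds\le L$. Thus, for a suitable $L$, each member of Rosenblatt's class $\mathcal F_r^+$ of [10] lies in $\mathcal U_r$, and each member of the class $\mathcal F_r$ of [10] lies in $\mathcal U_{r-\gamma}$, $0<\gamma<r$. Every $f\in\mathcal U_r$ with $\ln\Delta_f(T)/\ln T\to-r$ belongs to some $\mathcal G_r(w)$. Indeed, one can take the least concave majorant of $1+|\ln(Le^{-rt}/\Delta_f(e^t))|$.

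We take $n\ge8$ and write
$$\ell=\ln n,\qquad t_n(r)=\frac{\ell}{2r+2},\qquad \delta_n(r)=\frac{w(t_n(r))}{t_n(r)},\qquad D_n(r)=\frac{2\ell\,\delta_n(r)}{(2r+1)^2}.$$
The monotonicity assumptions on $w$ give $\delta_n(r')/\delta_n(r)\to1$ whenever $r'-r\to0$.

Positive constants $c,C,n_0$ may depend on $I,L,S$, and on $w$ where it occurs. In upper bounds, all $o(1)$ terms are uniform in $r\in I$ and in $f$ from the class under consideration.

## 3. Flat-Top Kernels and the Optimal Bandwidth

We parametrize estimators by the inverse bandwidth $T$. For $\rho>0$ define
$$\lambda_\rho(s)=\min(1,|s|^{-\rho-1}),\qquad K_{\rho,T}(y)=\frac1{2\pi}\int\lambda_\rho(s/T)e^{-isy}ds,$$
$$V_\rho=\frac1{2\pi}\int\lambda_\rho^2=\frac{2(\rho+1)}{\pi(2\rho+1)},\qquad b_\rho(T)=\frac1{2\pi}\int(1-\lambda_\rho(s/T))|\phi(s)|\,ds .$$
Note that $1/\pi\le V_\rho\le2/\pi$, that $b_\rho$ is non-increasing, and that $b_\rho(T)\le\Delta_f(T)/(2\pi)$.

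**Lemma 1.** *Let $r\in I$, $f\in\mathcal U_r$, $\rho>0$ and $T\ge S$.*

1°. *The bias satisfies*
$$|E_fK_{\rho,T}(x-X_1)-f(x)|\le b_\rho(T)\le\frac{L(\rho+1)}{2\pi(\rho+r+1)}\,T^{-r}.$$

2°. *If $H=K_{\rho,T}$, or $H=K_{\rho,T}-K_{\rho,T'}$ with $0<T'<T$, then*
$$|H|\le(1+1/\rho)T/\pi,\qquad E_fH^2(x-X_1)\le(f(x)+CT^{-c})V_\rho T .$$

The shape of $\lambda_\rho$ is suggested by optimal recovery [19]. The relevant calculation balances the bias against $\sqrt{2D}$ standard deviations. For $D,F>0$, differentiation gives
$$\min_{T>0}\left\{\frac{L(r+1)}{2\pi(2r+1)}T^{-r}+\sqrt{\frac{2DFV_rT}{n}}\right\}=\frac{L(r+1)}{2\pi}T_*^{-r}, \tag{5}$$
where the minimizer is determined by
$$T_*^{2r+1}=\frac{r^2(r+1)L^2\,n}{4\pi(2r+1)DF}. \tag{6}$$
For $D=D_n(r)$ and $F=f(x)$, the value (5) equals $\psi_n(r,f)$.

## 4. Estimation of the Degree of Smoothness

Let $m=\lceil n/\ell\rceil$, $\phi_m(s)=m^{-1}\sum_{k\le m}e^{isX_k}$ and $\tau=4\ell/\sqrt n$. We estimate the tail from below by
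$$\hat\Delta(T)=\int_{T<|s|\le n}(|\phi_m(s)|-2\tau)_+\,ds-\frac1n .$$

**Lemma 2.** *For every density $f$ there is an event $\Omega_n$, determined by $X_1,\dots,X_m$, with $P_f(\Omega_n)\ge1-16n^{-2}$, on which*
$$\hat\Delta(T)\le\int_{|s|>T}(|\phi(s)|-\tau)_+ds\le\Delta_f(T),\qquad T>0, \tag{7}$$
$$\hat\Delta(T)\ge\int_{T<|s|\le T'}|\phi(s)|\,ds-7\tau T',\qquad 1\le T\le T'\le n. \tag{8}$$

The estimator of $r$ is the largest exponent compatible with the data:
$$r_n=\sup\left\{\rho\in[\ell^{-1/2},\ell^{1/2}]:\ \hat\Delta(T)\le T^{-\rho}\ \text{ for all }T\ge n^{1/(4\rho+4)}\right\}. \tag{9}$$
We put $r_n=\ell^{-1/2}$ if the set is empty.

**Theorem 1.**

1°. *For $n\ge n_0$ and $r\in I$, the following hold on $\Omega_n$:*

(a) *if $f\in\mathcal U_r$, then $r_n\ge r-C/\ell$;*

(b) *if $f\in\mathcal G_r(w)$, then $r_n\le r+(1+o(1))\delta_n(r)+C/\ell$.*

*In particular, $r_n-r=O(w(\ln n)/\ln n)$ almost surely for $f\in\mathcal G_r(w)$.*

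2°. *Let $w$ be unbounded, and put*
$$p_n(\tilde r,\kappa)=\sup_{r\in I}\ \sup_{f\in\mathcal G_r(w)}P_f\big(|\tilde r-r|>\kappa\,\delta_n(r)\big).$$

(a) *If $\kappa>1/2$, then $p_n(r_n-\delta_n(r_n)/2,\kappa)\to0$.*

(b) *If $\kappa<1/2$ and $S\ge S_0(I,L,w)$, then $\liminf_n\inf_{\tilde r}p_n(\tilde r,\kappa)\ge1/2$, where the infimum is over all estimators.*

The centring in 2°(a) uses $w$. The density estimator below uses only $r_n$, which does not.

## 5. Adaptive Estimation of the Density

### 5.1. Bandwidth Selection from a Pilot Value

A *pilot* is any function $\rho$ of $X_1,\dots,X_m$ with values in $[\ell^{-1/2},\ell^{1/2}]$. It fixes the kernel and the point where the bandwidth search starts. Put $N=n-m$ and
$$T_0=n^{1/(2\rho+1)},\qquad u_j=\sqrt j,\qquad T_j=T_0e^{u_j},\qquad z_j=\sqrt{2u_j}+2u_j^{1/4}.$$
Let $J$ be the largest $j\ge1$ with $T_j\le n\ell^{-8}$. For $1\le j\le J$ define
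$$Y_j=\frac1N\sum_{k=m+1}^nK_{\rho,T_j}(x-X_k),\qquad \hat\sigma_j^2=\Big(|Y_1|+\frac2\ell\Big)\frac{V_\rho T_j}{N},$$
$$\hat\jmath=\min\{1\le i\le J:\ |Y_i-Y_j|\le z_j\hat\sigma_j\ \text{ for all } i<j\le J\}.$$
The estimator $\hat f_n^{\rho}$ is the point of $[0,\ell]$ nearest to $Y_{\hat\jmath}$. If the grid is empty, which can happen for finitely many $n$ only, set $\hat f_n^\rho=0$.

**Theorem 2.** *Let $r\in I$ and $f\in\mathcal U_r$, and let $\rho$ be any pilot.*

1°. *For $n\ge n_0$, every $T\in[eT_0,n\ell^{-9}]$ and $u=\ln(T/T_0)$,*
$$\Big(E_f\big[(\hat f_n^\rho-f(x))^2\,\big|\,X_1,\dots,X_m\big]\Big)^{1/2}\le(1+Cu^{-1/8})\left(b_\rho(T)+\sqrt{\frac{2u\,(f(x)+3/\ell)V_\rho T}{n}}\right).$$

2°. *For $A\ge0$, $\delta\in[0,\infty]$ and all $n\ge8$,*
$$R_f(\hat f_n^\rho)\le C_A\left(\frac{1+\min(\delta,1)\ln n}{n}\right)^{\frac{2r}{2r+1}}+\ell^2\,P_f\big(\rho\notin[r-A/\ell,\ r+\delta]\big).$$

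3°. *$\hat f_n^\rho\to f(x)$ almost surely.*

**Remark 2.** Suppose that a statistic $r^*$ of $X_1,\dots,X_m$ satisfies $P_f(|r^*-r|>\delta_n)=O(1/n)$ for a known sequence $\delta_n\to0$. Take the pilot $r^*+\delta_n$, truncated to $[\ell^{-1/2},\ell^{1/2}]$. By 2°, the exponential in (1) is then replaced by $(1+\delta_n\ln n)^{2r/(2r+1)}$. This improvement does not use (4), and it does not depend on how $r^*$ was obtained.

### 5.2. Adaptive MSE-Optimal Estimation

Let $\hat f_n$ be the estimator $\hat f_n^\rho$ with the pilot $\rho=r_n$ from (9). It depends on the data and on $x$ only. For any estimator $\tilde f_n$, put
$$\mathcal R_n(\tilde f_n)=\sup_{r\in I}\ \sup_{f\in\mathcal G_r(w),\ f(x)\ge1/S}\ \frac{R_f(\tilde f_n)}{\psi_n^2(r,f)} .$$

**Theorem 3.**

1°. *For all $r\in I$ and $n\ge8$,*
$$\sup_{f\in\mathcal U_r}R_f(\hat f_n)\le C\Big(\frac{\ln n}{n}\Big)^{\frac{2r}{2r+1}},\qquad \sup_{f\in\mathcal G_r(w)}R_f(\hat f_n)\le C\Big(\frac{w(\ln n)}{n}\Big)^{\frac{2r}{2r+1}} .$$

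2°. *If $w$ is unbounded, then $\limsup_n\mathcal R_n(\hat f_n)\le1$.*

3°. *If $w$ is unbounded and $S\ge S_0(I,L,w)$, then*
$$\lim_{n\to\infty}\inf_{\tilde f_n}\mathcal R_n(\tilde f_n)=\lim_{n\to\infty}\mathcal R_n(\hat f_n)=1 .$$
*The infimum is over all estimators, including those that use $I$, $L$, $S$ and $w$.*

The interval $I$ may be arbitrarily short. Hence knowing $r$ to within a fixed positive error does not lower the constant in (2).

**Example 1.** Let $\Delta_f(T)\asymp T^{-r}$. This covers Example 2 of [10], the Laplace and triangular densities ($r=1$), and the gamma density with shape $r+1$. A constant $w$ can be used, so
$$R_f(\hat f_n)=O(n^{-2r/(2r+1)}).$$
The adaptive bound given in [10] for its Example 2 is $n^{-2(r-\gamma)/(2(r-\gamma)+1)}$ times a power of $\ln n$, with $\gamma>0$.

**Example 2.** Let $|\phi(s)|\asymp|s|^{-r-1}(\ln|s|)^{-\alpha}$ with $\alpha>1$, as in Example 1 of [10]. The adaptive bound given there exceeds $n^{-2r/(2r+1)}$ by a power of $\ln n$. Theorem 3 applies with $w(t)=C+\alpha\ln(1+t)$, and Theorem 2 gives still more.

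For large $n$ we have $|\phi|\le\tau$ beyond $e^{t_n(r)}$, so by (7), $\hat\Delta\le0$ there on $\Omega_n$. At the remaining frequencies in (9), $\hat\Delta(T)\le CT^{-r}\ell^{-\alpha}$. Hence $r+(\alpha\ln\ell-C)/t_n(r)$ belongs to the set in (9). Together with Theorem 1, this gives $r_n-r\sim\alpha\ln\ell/t_n(r)$ on $\Omega_n$.

Now take $T=(n\ell^{-2\alpha}/\ln\ell)^{1/(2r+1)}$ in Theorem 2, 1°. Then $u\sim2\alpha(2r+1)^{-2}\ln\ell$, and
$$R_f(\hat f_n)=O\left(\Big(\frac{\ln\ln n}{n}\Big)^{\frac{2r}{2r+1}}(\ln n)^{-\frac{2\alpha}{2r+1}}\right)=o\big(n^{-\frac{2r}{2r+1}}\big).$$

### 5.3. Comparison with Lepski-Type Oracle Inequalities

A Lepski-type search over a full grid of bandwidths, with a flat-top kernel, comes with a guarantee of the following kind. For every $\alpha\in(0,1)$, uniformly in $f\in\mathcal U_r$,
$$R_f(\tilde f_n)\le n^{o(1)}\big(\Delta_f^2(n^\alpha)+n^{\alpha-1}\big). \tag{10}$$
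For instance, $\hat f_n^\rho$ with the uninformative pilot $\rho=\ell^{1/2}$ satisfies (10) by Theorem 2. The next result shows that this guarantee excludes the improved rates of Theorem 3.

**Theorem 4.** *Let $r\in I$, and let $w$ be a sufficiently large constant. Every sequence of estimators that satisfies (10) has, for large $n$,*
$$\sup_{f\in\mathcal G_r(w)}R_f(\tilde f_n)\ge c\,(\ln n/n)^{2r/(2r+1)} .$$

## 6. Technical Proofs

### 6.1. Proof of Lemma 1

The first inequality in 1° follows from Fourier inversion. For $|s|>T$ we have $1-\lambda_\rho(s/T)=\int_1^{|s|/T}(\rho+1)v^{-\rho-2}dv$. Therefore
$$b_\rho(T)=\frac{\rho+1}{2\pi}\int_1^\infty v^{-\rho-2}\Delta_f(vT)\,dv,$$
and (3) gives the second inequality.

The Fourier transform of $H$ lies between $0$ and $\lambda_\rho(\cdot/T)$. This gives the bound on $|H|$, and also $\int H^2\le V_\rho T$. Since $\lambda_\rho$ has total variation 2, integration by parts gives $|H(y)|\le2/(\pi|y|)$. Further, for every $U>0$,
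$$|f(x-y)-f(x)|\le\bar fU|y|+\Delta_f(U)/\pi .$$
With $U=ST^{1/8}$, the right side is at most $CT^{-c}$ for $|y|\le T^{-1/4}$. Splitting the expectation at $|y|=T^{-1/4}$, we get
$$E_fH^2(x-X_1)\le(f(x)+CT^{-c})V_\rho T+T^{1/2}.$$
This proves 2°. ∎

### 6.2. Proof of Lemma 2

Hoeffding's inequality, applied to the real and imaginary parts, gives
$$P_f(|\phi_m(s)-\phi(s)|>\tau)\le4e^{-m\tau^2/4}\le4n^{-4}.$$
Put $Z(s)=(|\phi_m(s)-\phi(s)|-\tau)_+\le2$ and $\Omega_n=\{\int_{|s|\le n}Z(s)ds\le1/n\}$. The integral has expectation at most $16n^{-3}$, so $P_f(\Omega_n^c)\le16n^{-2}$. Both assertions follow by integrating
$$|\phi|-3\tau-Z\le(|\phi_m|-2\tau)_+\le(|\phi|-\tau)_++Z$$
and using $2/n\le\tau T'$. ∎

### 6.3. Proof of the Upper Bounds in Theorem 1

Let $A=4(r_++1)\ln(1+L)$ and $\rho=r-A/\ell$. For large $n$ and $T\ge n^{1/(4\rho+4)}$, we have $T\ge S$ and $T^{A/\ell}\ge L$. By (3) and (7), $\rho$ belongs to the set in (9). This proves 1°(a).

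For 1°(b), put $W=w(\ell)=o(\ell)$ and
$$t=t_n(r)-(1+1/r_-)(W+\ln\ell),\qquad T=e^t,\qquad T'=T(4e^W)^{1/r}.$$
Then $t\sim t_n(r)$, and for large $n$ we have $\max(S,n^{1/(4r+4)})\le T\le T'\le n$. By (3) and (4), $\Delta_f(T')\le\Delta_f(T)/4$. Also,
$$\frac{7\tau T'}{\Delta_f(T)}\le C\ell\, n^{-1/2}T^{r+1}e^{(1+1/r)W}\le C\ell^{-1/r_-}\to0 .$$
So (8) gives $\hat\Delta(T)\ge\frac L2T^{-r}e^{-w(t)}$. Every $\rho\ge r$ in the set in (9) therefore satisfies
$$\rho\le r+\frac{w(t)+\ln(2/L)}{t}\le r+(1+o(1))\delta_n(r)+\frac C\ell .$$
The almost sure statement follows from the Borel–Cantelli lemma.

If $w$ is unbounded, then $1/\ell=o(\delta_n(r))$. Moreover, $\delta_n(r_n)\sim\delta_n(r)$ on $\Omega_n$. This gives 2°(a). ∎

### 6.4. Proof of Theorem 2

We condition on $X_1,\dots,X_m$ and take $n$ large. All bounds are uniform in $\rho$, because
$$e^{\sqrt\ell/3}\le T_0\le ne^{-2\sqrt\ell/3}.$$
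Put
$$\xi_j=Y_j-EY_j,\qquad B_j=b_\rho(T_j),\qquad \sigma_j^2=(f(x)+1/\ell)V_\rho T_j/N .$$

*Deviation bounds.* Let $\zeta$ be $\xi_j$, or $\xi_j-\xi_i$ with $i<j$. By Lemma 1, $\operatorname{Var}\zeta\le\sigma_j^2$, and $\zeta$ is an average of $N$ centred i.i.d. terms bounded by $2\sqrt\ell\,T_j$. Since $\sqrt\ell\,T_j/(N\sigma_j)\le C\ell^{-3}$, Bernstein's inequality gives
$$P(|\zeta|>y\sigma_j)\le2\exp\left(-\frac{y^2}{2(1+y\ell^{-2})}\right),\qquad y>0. \tag{11}$$
The right side is at most $Ce^{-y/4}$. Hence the $L^p$ norms satisfy
$$\|\xi_j\|_p\le Cp\,\sigma_j\quad(p\ge1),\qquad \Big\|\max_{j\le k}|\xi_j|\Big\|_2\le C\sigma_k\ln(2k)\le C\sigma_ku_k^{1/8}, \tag{12}$$
where the second bound follows from the first with $p=2+\ln k$.

Let $\mathcal E=\{\max_{j\le J}|Y_j-f(x)|\le1/\ell\}$. We have $J\le\ell^2$, $\sigma_J\le C\ell^{-4}$ and $B_1=o(1/\ell)$, so (11) gives $P(\mathcal E^c)\le n^{-2}$. Since $f(x)\in[0,\ell]$, the projection onto $[0,\ell]$ does not increase the error. The Borel–Cantelli lemma now proves 3°.

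*Proof of 1°.* On $\mathcal E$,
$$\sigma_j^2\le\hat\sigma_j^2\le(f(x)+3/\ell)V_\rho T_j/N .$$
Fix $k\le J$. Considering the cases $\hat\jmath<k$ and $\hat\jmath\ge k$ separately, we obtain
$$|Y_{\hat\jmath}-f(x)|\le B_k+z_k\hat\sigma_k+|\xi_{\max(\hat\jmath,k)}|. \tag{13}$$
Let $k'$ be the first index in $[k,J]$ with $2B_k\le u_{k'}^{1/4}\sigma_{k'}$, and let $k'=J$ if there is none.

Suppose that $\mathcal E$ occurs and $\hat\jmath=i>k'$. Then $i-1$ was rejected. So for some $j\ge i$ the event
$$E_{ij}=\big\{|\xi_j-\xi_{i-1}|>(\sqrt{2u_j}+u_j^{1/4})\sigma_j\big\}$$
occurs. As $u_j\le\ell$, (11) gives $P(E_{ij})\le C\exp(-u_j-u_j^{3/4})$. Apply Hölder's inequality with exponent $2u_j$, the first bound in (12), and $\sigma_i^2\le\sigma_1^2e^{u_j}$. This yields
$$E\big[\xi_{\hat\jmath}^2\,;\ \mathcal E,\ \hat\jmath>k'\big]\le\sum_j\sum_{k'<i\le j}E[\xi_i^2;E_{ij}]\le C\sigma_1^2\sum_{j\ge1}j^2e^{-j^{3/8}}\le C\sigma_1^2 .$$

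If $\hat\jmath\le k'$, the last term of (13) is at most $\max_{j\le k'}|\xi_j|$, whose $L^2$ norm is at most $C\sigma_{k'}u_{k'}^{1/8}$. For $k'=k$ this is $C\sigma_ku_k^{1/8}$. For $k'>k$ we have $u_{k'-1}^{1/4}\sigma_{k'-1}<2B_k$. Ratios of consecutive $u_j$ and of consecutive $\sigma_j$ are bounded, so the norm is then at most $CB_ku_k^{-1/8}$.

The event $\mathcal E^c$ contributes at most $\ell/n\le C\sigma_1$ to the root MSE. Altogether, the root MSE is at most
$$(1+Cu_k^{-1/8})\Big(B_k+\sqrt{2u_k(f(x)+3/\ell)V_\rho T_k/N}\Big).$$
Given $T$, take $k=\lceil u^2\rceil$. Then $u\le u_k\le u+1/(2u)$, so $k\le J$, $B_k\le b_\rho(T)$ and $T_k\le Te^{1/(2u)}$. Finally, $n/N\le1+C/\ell\le1+C/u$. This proves 1°.

*Proof of 2°.* Let $\rho\in[r-A/\ell,r+\delta]$ and $v=1+\min(\delta,1)\ell$. Use 1° with $T=\max\{eT_0,(n/v)^{1/(2r+1)}\}$. The squared bias is at most $C(v/n)^{2r/(2r+1)}$. If $T=eT_0$, then $u=1$ and $T\le e^{1+2A}n^{1/(2r+1)}$. Otherwise,
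$$u\le\ell\Big(\frac1{2r+1}-\frac1{2\rho+1}\Big)\le2v .$$
In both cases,
$$E_f\big[(\hat f_n^\rho-f(x))^2\,\big|\,X_1,\dots,X_m\big]\le C_A(v/n)^{2r/(2r+1)}. \tag{14}$$
For other values of $\rho$, the squared error is at most $\ell^2$. The finitely many small $n$ are absorbed into $C_A$. ∎

### 6.5. Proof of the Upper Bounds in Theorem 3

Assertion 1° follows from Theorem 1, 1°, and Theorem 2, 2°, with $\delta=\infty$ and with $\delta=Cw(\ell)/\ell$.

For 2°, let $D=D_n(r)$, which tends to infinity. The event $\Omega_n^c$ contributes $O(\ell^2n^{-2})=o(\psi_n^2)$, so we work on $\Omega_n$.

If $r_n\le r+\sqrt D/\ell$, then (14) bounds the conditional MSE by $C(\sqrt D/n)^{2r/(2r+1)}=o(\psi_n^2)$.

Otherwise, take $T=T_*$ from (6) with $F=f(x)\in[1/S,\bar f]$. Then
$$u=\ln\frac{T_*}{T_0}=\frac{2(r_n-r)\ell}{(2r+1)(2r_n+1)}+O(\ln D).$$
Thus $u\to\infty$, while Theorem 1 gives $r_n-r\to0$ and $u\le(1+o(1))D$. By Theorem 2, 1°, Lemma 1 and (5), the conditional root MSE is at most $(1+o(1))\psi_n(r,f)$. ∎

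### 6.6. Two Indistinguishable Priors

Conditions (3) and (4) are translation invariant, so we take $x=0$.

The density $p(y)=(1-\cos y)/(\pi y^2)$ has characteristic function $(1-|s|)_+$, and $p(0)=1/(2\pi)$. Its reduction modulo $2\pi$ is uniform. Hence, for bounded $2\pi$-periodic $H$,
$$\int pH=\langle H\rangle:=\frac1{2\pi}\int_{-\pi}^{\pi}H .$$
For a real sequence $a=(a_k)_{k\ge1}$ with $\sum|a_k|\le1/4$, put
$$G_a(y)=1+2\sum_{k\ge1}a_k\cos ky\in[1/2,3/2],\qquad f_a=pG_a .$$
Then $f_a$ is a density with $f_a(0)\ge1/(4\pi)$. We write $P_a$ for the law of a sample of size $n$ from it.

The characteristic function of $f_a$ interpolates linearly between the values $a_{|k|}$ at the integers, with $a_0=1$. The absolute value of a linear function with end values $v,v'$ has integral at least $(|v|+|v'|)/4$ over a unit interval. Therefore
$$\frac12\sum_{k\ge T}|a_k|\le\Delta_{f_a}(T)\le2\sum_{k>T-1}|a_k|,\qquad T\ge1. \tag{15}$$

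**Lemma 3.** *For every integer $q\ge1$ and every $Q\ge1$, there are symmetric laws $\nu_0^Q,\nu_1^Q$ on $[-\sqrt q\,Q,\sqrt q\,Q]$ whose moments agree up to order $2q+1$, and under which*
$$E_0|\theta|\asymp1/Q,\qquad E_1|\theta|\asymp1,\qquad E_0\theta^2=E_1\theta^2\le C .$$
*The constants depend on $q$ only.*

*Proof.* By Lagrange interpolation, every polynomial $P$ of degree at most $q$ satisfies
$$P(1)=\sum_{j=0}^q\mu_jP(jQ^2),\qquad \mu_j=\prod_{0\le i\le q,\ i\ne j}\frac{Q^{-2}-i}{j-i}.$$
Here $0\le\mu_0\le1$, $\mu_1\ge Q^{-2}$, and $|\mu_j|\le CQ^{-2}$ for $j\ge1$.

Consider the measure with masses $(\mu_j)_+$ at the points $jQ^2$. Consider also the measure with masses $(-\mu_j)_+$ at these points and an additional unit mass at 1. The two have equal moments of orders $0,\dots,q$, and their common total mass lies in $[1,C]$. Normalize them, use them as the laws of $\theta^2$ under $\nu_0^Q$ and $\nu_1^Q$ respectively, and attach an independent symmetric sign. The assertions follow from the bounds on $\mu_j$. ∎

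Let $w$ be unbounded. Fix $r\in I$ and $0<\varepsilon<\min\{1/8,1/(2r+1)\}$, and put
$$q=\lceil4/\varepsilon\rceil,\qquad M=\lceil n^{(1+\varepsilon)/(2r+2)}\rceil,\qquad d=(1-2\varepsilon)\delta_n(r),\qquad D=D_n(r).$$
For large $n$ we have $d\le\min(\varepsilon/4,r/2)$. From now on, constants may depend on $\varepsilon$ unless stated otherwise.

For $i=0,1$, let $\Pi_i$ be the law of the sequence
$$a_k=\eta_0k^{-r-1-d}\quad(k<M),\qquad a_k=\eta\,k^{-r-1}\theta_k\quad(k\ge M), \tag{16}$$
where the $\theta_k$ are independent and $\theta_k$ has law $\nu_i^Q$ with $Q=k^d$.

Put $F=(1+2\sum_{k<M}a_k)/(2\pi)$. Let $T_*$ be given by (6), let $\psi$ be the value (5), and define
$$\beta_k=(1-2\varepsilon)\frac{rL}2\max(k,T_*)^{-r-1},\qquad k\ge1 .$$
The restriction on $\varepsilon$ ensures $T_*/M\to\infty$.

**Lemma 4.** *One can choose $\eta_0>0$ and $S_0\ge4\pi$ independently of $\varepsilon$, and then $\eta>0$, so that the following hold for $S\ge S_0$ as $n\to\infty$.*

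1°. *There are sets $\mathcal A_i$ with $\Pi_i(\mathcal A_i)\to1$ on which $|f_a(0)-F|\le\varepsilon\psi/2$. On $\mathcal A_0$ we have $f_a\in\mathcal G_{r+d}(w)$. On $\mathcal A_1$ both $f_a$ and $f_{a+\beta}$ belong to $\mathcal G_r(w)$.*

2°. *For $\gamma=0$ and for $\gamma=\beta$, the total variation distance between $\int P_{a+\gamma}\,d\Pi_0(a)$ and $\int P_{a+\gamma}\,d\Pi_1(a)$ tends to zero.*

3°. *We have $f_{a+\beta}(0)-f_a(0)=(1-2\varepsilon+o(1))\psi$. Uniformly in the sequences (16) and in events $E$,*
$$P_{a+\beta}(E)\le e^{(1-3\varepsilon)D}P_a(E)+o(1).$$

*Proof.* Choose $\eta_0$ so that $\eta_0\sum k^{-r-1}\le1/8$ and
$$2\eta_0\sum_{k>T-1}k^{-r-1-d'}\le\frac L2T^{-r-d'}\qquad\text{for all }T\ge1,\ 0\le d'\le1. \tag{17}$$
For $k\ge M$ we have $|a_k|\le Ck^{-r-1+d}$. Hence $\sum_{k\ge M}|a_k|+\sum_k\beta_k\to0$ uniformly, and all sequences used below define densities for large $n$.

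*Proof of 1°.* Split $\{k\ge M\}$ into blocks $[U,2U)$ with $U=2^jM$. On a block, the sum of the $|a_k|$ has mean of order $\eta U^{-r-d}$ under $\Pi_0$ and of order $\eta U^{-r}$ under $\Pi_1$. Its variance is at most $C\eta^2U^{-2r-1}$. The sum of the $|a_k+\beta_k|$ obeys the same variance bound, and by symmetry its mean is no smaller.

By Chebyshev's inequality, all these sums are within a factor 2 of their means, outside an event of probability at most $C\sum_j(2^jM)^{-1+2d}=o(1)$. Outside that event, for all $T\ge M$,
$$\sum_{k\ge T}|a_k|\asymp\eta T^{-r-d}\ \ (\Pi_0);\qquad \sum_{k\ge T}|a_k|\asymp\eta T^{-r},\quad\sum_{k\ge T}|a_k+\beta_k|\ge c\eta T^{-r}\ \ (\Pi_1), \tag{18}$$
with constants depending only on $q$ and $r$.

Also, $f_a(0)-F=\pi^{-1}\sum_{k\ge M}a_k$ is centred, with variance at most
$$CM^{-2r-1}\le Cn^{-(2r+1)/(2r+2)}=o(\psi^2).$$
Define $\mathcal A_i$ by (18) and $|f_a(0)-F|\le\varepsilon\psi/2$. Then $\Pi_i(\mathcal A_i)\to1$.

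We check (3) using the right side of (15). For small $\eta$, the random coefficients contribute at most $\varepsilon LT^{-r-d}$ on $\mathcal A_0$ and at most $\varepsilon LT^{-r}$ on $\mathcal A_1$. The deterministic $a_k$ are covered by (17), and they contribute nothing when $T\ge M$. The sequence $\beta$ contributes at most $(1-\varepsilon)LT^{-r}$ when $T\ge M$, and $O(T_*^{-r})=o(M^{-r})$ when $T<M$. Thus (3) holds with the required exponents.

We check (4) using the left side of (15). For $T\ge M/3$ it follows from (18), because $w(\ln(M/3))\to\infty$. For $1\le T\le M/3$, the indices in $[T,3T)$ give $\Delta(T)\ge c_0T^{-r-d}$ for all densities concerned, with $c_0$ independent of $\varepsilon$. Choose $S_0\ge4\pi$ so that $Le^{1-w(\ln S_0)}\le c_0$. This settles $\mathcal A_0$.

For $\mathcal A_1$, note that $d\le(1-\varepsilon)w(\ln M)/\ln M$ for large $n$. Hence $dt\le(1-\varepsilon)w(t)$ for $t\le\ln M$. Considering $t\le1/d$ and $t>1/d$ separately, we obtain for $\ln S\le t\le\ln M$ and large $n$
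$$w(t)-dt\ge\min\{w(\ln S)-1,\ \varepsilon w(1/d)\}=w(\ln S)-1 .$$
Therefore $c_0T^{-d}\ge Le^{-w(\ln T)}$ for $S\le T\le M/3$, as required.

*Proof of 2°.* We replace the laws of the coordinates one at a time. Fix $k\ge M$ and all other coordinates. Let $pG$ be the density $f_{a+\gamma}$ with $a_k$ set to zero, and put $h(y)=2\cos(ky)/G(y)$. Under $pG$, the function $h$ has mean zero and second moment at most 4. The likelihood ratio for a given value of $a_k$ is
$$\prod_{i=1}^n(1+a_kh(X_i))=\sum_{j=0}^na_k^j\,e_j ,$$
where $e_j$ is the $j$th elementary symmetric polynomial in the $h(X_i)$. We have $Ee_j^2\le\binom nj4^j\le(4n)^j$.

After averaging over the two laws of $a_k$, the terms with $j\le2q+1$ coincide. Moreover,
$$na_k^2\le CnM^{-2r-2+2d}\le Cn^{-\varepsilon/2}.$$
So the replacement changes the mixture by at most $C(nk^{-2r-2+2d})^{q+1}$ in total variation. The sum over $k\ge M$ is at most $CMn^{-(q+1)\varepsilon/2}\le C/n$.

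Finally, the coordinates beyond $k$ affect the law by at most $Cn\sum_{j>k}j^{-r-1+d}$, which tends to zero as $k\to\infty$. This justifies the infinitely many replacements.

*Proof of 3°.* Let $g(y)=2\sum_k\beta_k\cos ky$. Comparing sums with integrals and using (6), we find
$$\frac{\|g\|_\infty}{2\pi}=\frac{g(0)}{2\pi}\sim(1-2\varepsilon)\psi,\qquad \langle g^2\rangle=2\sum_k\beta_k^2\sim(1-2\varepsilon)^2\,\frac{4\pi DF}{n}.$$
The first relation gives the first assertion.

Since $\beta_k$ is non-increasing, summation by parts gives $|g(y)|\le C\beta_1/|y|$ on $[-\pi,\pi]$. On the other hand, $\langle g^2\rangle\ge c\beta_1^2T_*$. So all but a fraction $o(1)$ of $\langle g^2\rangle$ comes from $|y|\le T_*^{-1/2}$. There $G_a(y)=2\pi F+o(1)$, uniformly in $a$.

Under $P_{a+\beta}$, the log-likelihood ratio $\Lambda=\sum_i\ln(1+g(X_i)/G_a(X_i))$ therefore has mean
$$(1+o(1))\frac n2\langle g^2/G_a\rangle=\big((1-2\varepsilon)^2+o(1)\big)D$$
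and variance $O(D)$. Since $(1-2\varepsilon)^2<1-3\varepsilon$ and $D\to\infty$, we get $P_{a+\beta}(\Lambda>(1-3\varepsilon)D)\to0$. A change of measure on the complementary event completes the proof. ∎

### 6.7. Proof of the Lower Bounds in Theorems 1 and 3

Apply Lemma 4 with $r=r_-$, so that $r+d\in I$ for large $n$.

*Theorem 1, 2°(b).* Choose $\varepsilon$ with $2\kappa<1-2\varepsilon$. Since $\delta_n(r+d)\sim\delta_n(r)$, the events
$$\{|\tilde r-r|\le\kappa\delta_n(r)\}\quad\text{and}\quad\{|\tilde r-r-d|\le\kappa\delta_n(r+d)\}$$
are disjoint for large $n$. By Lemma 4, 1° and 2° with $\gamma=0$, we get $2p_n(\tilde r,\kappa)\ge1-o(1)$. ∎

*Theorem 3, 3°.* In view of 2°, only the lower bound is needed. For this it is enough to consider estimators with $\mathcal R_n(\tilde f_n)\le1$. All the constructed densities have $f(0)=F+o(1)$ and $f(0)\ge1/S$. Since $w(t_n(r+d))\le w(t_n(r))=n^{o(1)}$, formula (2) gives for $a\in\mathcal A_0$
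$$R_{f_a}(\tilde f_n)\le C\psi^2\Big(\frac{w(t_n(r))}n\Big)^{\frac1{2r+1}-\frac1{2r+2d+1}}=\psi^2e^{-(1-2\varepsilon+o(1))D}. \tag{19}$$

Let $E=\{|\tilde f_n-F|>\varepsilon\psi\}$. By (19) and Markov's inequality, $P_a(E)\le e^{-(1-2\varepsilon+o(1))D}$ on $\mathcal A_0$. By Lemma 4, 3°, $P_{a+\beta}(E)\to0$ uniformly on $\mathcal A_0$. Hence $\int P_{a+\beta}(E)\,d\Pi_0\to0$, and by Lemma 4, 2°, the same holds for $\Pi_1$.

So there is $a\in\mathcal A_1$ with $P_{a+\beta}(E)=o(1)$. For this $a$ we have $f_{a+\beta}\in\mathcal G_r(w)$ and $\psi_n(r,f_{a+\beta})\sim\psi$. Outside $E$, for large $n$,
$$|\tilde f_n-f_{a+\beta}(0)|\ge(1-4\varepsilon)\psi .$$
Thus $\mathcal R_n(\tilde f_n)\ge(1-4\varepsilon)^2-o(1)$. Since $S_0$ does not depend on $\varepsilon$, we may let $\varepsilon\to0$. ∎

### 6.8. Proof of Theorem 4

Fix $\varepsilon$ as in Section 6.6, and make three changes in the construction.

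- Let $d\in(0,\min(\varepsilon/4,r/2)]$ be a constant so small that $\alpha=1/(2r+2d+1)$ exceeds $(1+\varepsilon)/(2r+2)$.
- Put $D=\frac12\big(\frac1{2r+1}-\alpha\big)\ln n$, so that $\psi^2\asymp(\ln n/n)^{2r/(2r+1)}$.
- Take $a_k=\eta_0k^{-r-1}$ for $k<M$.

The proofs of (18), of the bound on $f_a(0)-F$, and of Lemma 4, 2° and 3°, are unchanged.

On $\mathcal A_1$, relations (15), (17) with $d'=0$, and (18) give $cT^{-r}\le\Delta_{f_{a+\beta}}(T)\le LT^{-r}$ for all $T\ge1$. So $f_{a+\beta}\in\mathcal G_r(w)$ for every constant $w\ge\max(1,\ln(L/c))$.

On $\mathcal A_0$, the same relations give $f_a\in\mathcal U_r$ and $\Delta_{f_a}(T)\le LT^{-r-d}$ for $T\ge M$. Since $n^\alpha\ge M$, (10) yields for large $n$
$$R_{f_a}(\tilde f_n)\le n^{\alpha-1+o(1)}\le\psi^2e^{-D}.$$
This replaces (19). The argument following (19) then gives $a\in\mathcal A_1$ with $R_{f_{a+\beta}}(\tilde f_n)\ge((1-4\varepsilon)^2-o(1))\psi^2$. ∎

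## 7. Conclusions

A smoothness estimate of precision $\delta_n$ can serve as the starting point of a bandwidth search. It then costs a factor $(1+\delta_n\ln n)^{2r/(2r+1)}$ in MSE, whereas the plug-in bound (1) is exponential in $\delta_n\ln n$. On the two-sided classes (3)–(4), Lepski's factor $\ln n$ is replaced by $w(\ln n)$ without knowledge of $w$. For unbounded $w$, large $S$ and $f(x)\ge1/S$, the resulting risk is optimal with its constant.

For bounded $w$ we obtain the rate $n^{-2r/(2r+1)}$ but no exact constant. The logarithmic cut-offs in the construction were chosen to simplify the proofs, and we make no claim about performance in small samples. Dependent observations are not treated.
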